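# Averagers and Short Steps: Optimal Error Exponents for Lipschitz Control in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Value iteration with an averager converges on every discounted problem, but Gordon's error bound says nothing once the transitions are shorter than the distance between samples. We ask how accurate an averager can be in this situation. We consider deterministic problems on the torus with 1-Lipschitz costs and velocities, speeds between 1/2 and 1, time step $\tau$, and discount $1-2\tau$. On a planar grid of spacing $h$, bilinear interpolation has worst-case error of order $h^{1/2}$. We construct an averager with error $h^{4/5}$ for any $\tau<h/2$, and prove that no averager with as many samples does better. Among averagers that only use samples within distance $O(h)$, the best error is $h^{2/3}$, provided $\tau\le h^2$. Under the same condition we find the whole tradeoff between these two cases. These rates hold up to logarithmic factors. In dimension $d\ge3$ we prove that the best exponent lies between $2d/(3d-1)$ and $4/5$.

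**Keywords:** dynamic programming, value iteration, averagers, monotone schemes, lower bounds

## 1 Introduction and background

To solve a control problem with a continuous state space, we usually store values at finitely many sample states and estimate the rest. Gordon [Gor95] showed that this procedure is stable for discounted problems if the estimates come from an *averager*, a scheme whose outputs are fixed convex combinations of stored values and constants. He also explained what the procedure computes: the exact solution of a derived process, in which each transition is followed by a random jump to a sample.

Section 6.2 of that paper describes a dilemma that arises when transitions are short. A narrow averager tends to return the agent to the sample it has just left, which Gordon calls drag. A wide averager scatters the agent away from its path. His error bound does not resolve the dilemma: with grid spacing $h$ and time step $\tau$ it is of order $h/\tau$, which is useless for $\tau<h$.

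Numerical analysts know derived processes as monotone schemes or Markov chain approximations [KD92]. For Lipschitz data the classical convergence rate is $h^{1/2}$ [CL84, CI84]. This rate is the size of the fluctuations of the chain around the true path [DL11], and for monotone finite differences for conservation laws it cannot be improved [Sab97]. Semi-Lagrangian schemes with a long time step reach $h^{2/3}$ under additional assumptions, such as semiconcavity [GT91] or monotone controls [PAP14]. First-order bounds have been stated under assumptions on the controls [FN21]. Wide stencils are familiar for second-order equations [Obe08]. The sharpness results we know of concern particular schemes or translation-invariant families, and do not cover arbitrary samples and weights.

We will show that an averager can avoid drag while scattering the agent almost entirely *along* its path, where scattering does little harm. For the Lipschitz problems defined in section 2, this gives error $h^{4/5}$ on an ordinary planar grid. If $\tau\le h^2$, even a bounded stencil can achieve $h^{2/3}$. We will then prove that both rates are optimal, whatever the samples and weights. These statements ignore logarithmic factors, which the theorems make explicit. In higher dimensions our upper and lower bounds do not meet.

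## 2 Definitions and basic theorems

The state space is the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with its Euclidean distance, where $d\ge2$. The letter $C$ and the notation $O(\cdot)$ stand for constants that depend only on $d$, unless we say otherwise. We write $\|f\|_L$ for the larger of $\sup|f|$ and the Lipschitz constant of $f$. A *velocity* is a vector $v\in\mathbb R^d$ with $\frac12\le|v|\le1$.

DEFINITION: Fix a time step $0<\tau<\frac14$, and let $\gamma=1-2\tau$. A *problem* consists of a finite action set $A$, velocities $b(x,a)$, and cost rates $c(x,a)$, with $\|b(\cdot,a)\|_L\le1$ and $\|c(\cdot,a)\|_L\le1$ for every $a$. Its value function is the bounded solution of
$$V^*(x)=\min_a\big[\tau c(x,a)+\gamma V^*(x+\tau b(x,a))\big].$$
Note that $|V^*|\le\frac12$. The problem is *straight* if $b(x,a)$ does not depend on $x$.

DEFINITION: An *averager* $F$ consists of a sample $X$ of $n$ states and a rule
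$$(FU)(y)=\beta_yk_y+\sum_{x\in X}\beta_{yx}U(x),\qquad y\in\mathbb T^d.$$
The $k_y$ are real constants. The weights are nonnegative and satisfy $\beta_y+\sum_x\beta_{yx}=1$. The averager has *reach* $\rho$ if $\beta_{yx}=0$ whenever $\operatorname{dist}(x,y)>\rho$.

By the contraction argument of [Gor95], approximate value iteration converges to $FU$, where $U:X\to\mathbb R$ is the unique solution of
$$U(x)=\min_a\big[\tau c(x,a)+\gamma\,(FU)(x+\tau b(x,a))\big].\tag{1}$$
The *error* of $F$ is the supremum of $\|FU-V^*\|_\infty$ over all problems. So $F$ may depend on $\tau$, but not on the problem.

For example, take bilinear interpolation on a planar grid of spacing $h>2\tau$. Let there be one action, with velocity $(\frac12,\frac12)$ and cost rate $\frac12\operatorname{dist}(x_1-x_2,\mathbb Z)$. On the diagonal, $V^*=0$. In the derived process, however, $x_1-x_2$ is a symmetric random walk that takes about $1/h$ steps of size $h$ per unit time. The computed value is therefore of order $h^{1/2}$.

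Our averagers will treat each sample $x$ as though it stood at a slightly different position $\pi(x)$. (Auxiliary positions are used to analyze the upwind scheme in [DL11]. We will use them to design schemes.) The next definition says when such a scheme imitates a given problem well.

DEFINITION: Fix $\epsilon\ge\tau$ and $K\ge1$. Let $X$ be any set, with maps $\pi:X\to\mathbb T^d$ and $U:X\to[-K,K]$. A *move* from $x$ under action $a$ consists of a duration $s\in[\tau,2\epsilon]$ and a random $x'\in X$, taking finitely many values, such that
$$\pi(x')=\pi(x)+s\,b(\pi(x),a)+\xi,\qquad |E\xi|\le K\epsilon s,\quad E|\xi|^2\le K\epsilon^2s,\quad |\xi|\le Ks.$$
The *value* of the move is $s\,c(\pi(x),a)+(1-2s)EU(x')$. We call $U$ a *subsolution* if, for every $x$ and every $a$, some move has value at least $U(x)-K\epsilon s$. We call $U$ a *supersolution* if, for every $x$, some move under some action has value at most $U(x)+K\epsilon s$.

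**Lemma 2.1 (Comparison)** *Let $\epsilon\le1/(8d+24)$. If $U$ is a subsolution with positions $\pi$ and $W$ is a supersolution with positions $\pi'$, then*
$$U(x)\le W(y)+\operatorname{dist}(\pi(x),\pi'(y))+C_K\,\epsilon$$
*for all $x$ and $y$, where $C_K$ depends only on $d$ and $K$.*

The proof is in the Appendix. The function $V^*$ is both a subsolution and a supersolution: take $\pi$ to be the identity, $s=\tau$, and $\xi=0$. So any other function that is both must be close to $V^*$.

## 3 Main results: unrestricted reach

The plan is to hold the agent at a sample for a time of about $\epsilon$, and then move it all at once along its velocity. Since we are free to choose the length of the jump, we can end it where the line of motion passes through a tight cluster of positions. There are about $1/\epsilon$ jumps per unit time, so clusters of width $\epsilon^{3/2}$ produce a total scatter of order $\epsilon$.

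A regular arrangement of clusters would leave empty corridors in some directions, so we place the clusters at random. The following lemma is a standard net argument [HW87]; sets of this kind are called dense forests [SW16].

Let $\epsilon$ be a small power of $\frac12$, let $w=\epsilon^{3/2}$, and divide the torus into cubical *cells* of side $\epsilon$.

**Lemma 3.1 (Hubs)** *There is an integer $m_0=O(\epsilon^{-(d-1)/2}\log(1/\epsilon))$ such that, for any $m\ge m_0$, we can choose $m$ points (called hubs) in each cell with the following property. For every $p\in\mathbb T^d$ and every velocity $v$, some point $p+sv$ with $s\in[\epsilon,2\epsilon]$ is within $w/2$ of a hub.*

PROOF: Choose the hubs independently and uniformly in their cells. A set of volume $\lambda$ then contains no hub with probability at most $\exp(-m\lambda/\epsilon^d)$.

Take $w/8$-nets for $p$ and for $v$, with $O(w^{-2d})$ pairs in all. For each pair, the $w/4$-neighborhood of the segment $\{p+sv:\epsilon\le s\le2\epsilon\}$ has volume at least $\epsilon w^{d-1}/C$. For $m\ge m_0$, a union bound shows that with positive probability all these neighborhoods contain hubs. Rounding an arbitrary pair to the nets moves $p+sv$ by at most $w/4$. □

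Each hub $\omega$ has $2^d$ *posts*, the corners of the cube $\omega+[-w,w]^d$. We regard them as belonging to the cell of $\omega$. The posts will be our positions $\pi(x)$.

Suppose that the sample is a grid of spacing $h>2\tau$, and that each node $x$ has been assigned a post $\pi(x)$ within $O(\epsilon)$ of it. A point $y=x+\tau v$ determines both the node $x$ and the velocity $v$. So the weights at $y$ may depend on both.

DEFINITION: Suppose $\pi(x)+sv\in\omega+[-w,w]^d$ for a hub $\omega$ and some $s\in[\epsilon,2\epsilon]$. For each post of $\omega$, pick a node assigned to it. Let $x'$ be a random one of these nodes, chosen according to the multilinear interpolation weights of $\pi(x)+sv$ in the cube. The averager *jumps* at $y=x+\tau v$ if
$$(FU)(y)=(1-q)U(x)+q\,EU(x'),\qquad q=\frac{\tau(1-2s)}{\gamma s}.$$

We have $0<q\le1$ because $\tau\le s<\frac12$. This choice of $q$ removes the drag. Since $1-\gamma(1-q)=\tau/s$, for $v=b(x,a)$ we have
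$$\tau c(x,a)+\gamma(FU)(y)-U(x)=\frac\tau s\Big[s\,c(x,a)+(1-2s)EU(x')-U(x)\Big].\tag{2}$$

The pair $(s,x')$ is a move from $x$ under $a$, with $K=O(1)$. To see this, write $\pi(x')=\pi(x)+s\,b(x,a)+\zeta$, where $E\zeta=0$ and $|\zeta|^2\le4dw^2\le4d\epsilon^2s$. Replacing $x$ by $\pi(x)$ changes $s\,b(x,a)$ and $s\,c(x,a)$ by only $O(\epsilon s)$.

**Theorem 3.1** *Let $h$ be a sufficiently small power of $\frac12$, let $n=h^{-d}$, and let $\tau<h/2$. There is an averager on the grid of spacing $h$ whose error and reach are both at most*
$$C\left(\frac{\log n}{n}\right)^{2/(3d-1)}.$$
*It uses no constants, and each fitted value depends on at most $2^d+1$ samples.*

PROOF: Choose $\epsilon$ within a factor of two of a large constant times $(\log n/n)^{2/(3d-1)}$, and place $m_0$ hubs in each cell. Each cell then contains $n\epsilon^d\ge2^dm_0$ nodes. So we can let $\pi$ map the nodes of each cell onto its posts. By lemma 3.1, the averager can jump at every point $x+\tau v$. At all other points, let it copy the nearest node.

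Let $U$ solve (1), so that $|U|\le\frac12$. The left side of (2) is nonnegative for every action, and zero for some action. Therefore $U$ is both a subsolution and a supersolution, and lemma 2.1 gives
$$|U(x)-V^*(y)|\le\operatorname{dist}(\pi(x),y)+O(\epsilon).\tag{3}$$
Every node used in $(FU)(y)$ lies within $O(\epsilon)$ of $y$, and so does its post. Averaging (3) finishes the proof. □

In the plane, this error is $h^{4/5}$ up to a logarithmic factor.

## 4 Local averagers

Bilinear interpolation has reach $O(h)$, and so does $k$-nearest-neighbor on a grid for fixed $k$. One might expect every such averager to have error at least $h^{1/2}$. But when $\tau$ is small, the derived process can visit many nodes in very little time. If all these nodes stand for the same post, the trip causes no scatter.

We will therefore give each post a loop of nodes. The agent walks around the loop until it meets the loop of a suitable hub, and jumps there. An agent that kept changing its action might walk forever, which would amount to standing still. We use the constants $k_y$ to make this unprofitable.

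**Theorem 4.1** *Let $d=2$. Let $h$ be a sufficiently small power of $\frac12$, let $n=h^{-2}$, and let $\tau\le h^2$. For every $\rho\ge64h$ there is an averager of reach $\rho$ on the grid of spacing $h$ whose error is at most*
$$C\max\left\{\left(\frac{\log n}{n\rho}\right)^{2/3},\ \left(\frac{\log n}{n}\right)^{2/5}\right\}.$$
*Each fitted value depends on at most five samples.*

PROOF: If $\rho$ is at least the bound in theorem 3.1, we use that theorem. Otherwise, choose $\epsilon$ within a factor of two of a large constant times $(\log n/(n\rho))^{2/3}$. Then $\epsilon\ge\rho$. Let $\delta$ be the largest power of $\frac12$ with $\delta\le\rho/4$, so that $\delta\ge16h$. Divide each cell into $L\times L$ *tiles* of side $\delta$, where $L=\epsilon/\delta$.

*The loops.* Apply lemma 3.1 with $m=L\lceil m_0/L\rceil$. Distribute the hubs of each cell evenly among its $L$ diagonal tiles. The *loop* of a hub is the boundary of the $(4L+1)\times(4L+1)$ block of tiles whose lower left tile is the one assigned to that hub. It is a cycle of $16L$ tiles.

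If two hubs are within $3\epsilon$ of each other, their blocks are offset by fewer than $4L$ tiles in each coordinate. So their loops share a tile.

A given tile lies on the bottom side of at least one loop and of at most $5m/L$ loops. The same upper bound holds for the other three sides. Define a *station* to be a post together with a tile on the loop of its hub. Each tile has at least one station, and at most
$$80m/L\le80+80m_0\delta/\epsilon\le(\delta/h)^2$$
of them. The last inequality follows from $\delta\ge16h$ and $n\delta\epsilon\ge160m_0$, which our choice of $\epsilon$ ensures.

We can therefore map the nodes of each tile onto its stations. Fix one representative node for each station. Let $\pi(x)$ be the post of the station of $x$; it is within $O(\epsilon)$ of $x$.

*The weights.* Consider $y=x+\tau v$. Suppose there is a hub $\omega$ whose loop passes through the tile of $x$, with $\pi(x)+sv\in\omega+[-w,w]^2$ for some $s\in[\epsilon,2\epsilon]$. Then the averager jumps, using the representatives in this tile. Otherwise it *walks*:
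$$(FU)(y)=(1-\tau)U(x^+)+7\tau,$$
where $x^+$ represents the same post in the next tile of the loop. At all other points it copies the nearest node. The reach is at most $4\delta\le\rho$. The right side of (1) preserves the range $[-\frac12,7]$, so the solution $U$ lies in this range.

*$U$ is a subsolution.* Fix $x$ and $a$, and write $z=\pi(x)$. Lemma 3.1 gives a duration $s$ and a hub $\omega$ within $w/2$ of $z+s\,b(z,a)$. For every node $\tilde x$ with post $z$, the point $z+s\,b(\tilde x,a)$ is within $w/2+O(\epsilon^2)\le w$ of $\omega$. The hub of $z$ is within $3\epsilon$ of $\omega$, so the two loops meet.

Repeating action $a$ therefore leads to a jump after at most $16L$ walking steps. At each walking step, (1) gives $U(\tilde x)\le U(\tilde x^+)+O(\tau)$. These errors total $O(L\tau)=O(\epsilon^2)$. Applying (2) at the jump gives the subsolution inequality at $x$. By lemma 2.1, we now know that $U\le\frac12+O(\epsilon)\le1$.

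*$U$ is a supersolution.* If a minimizing action at $x$ walks, then
$$U(x)-U(x^+)=\tau\big[c(x,a)-2U(x^+)+\gamma(7-U(x^+))\big]\ge\tau(6\gamma-3)>0.$$
So, following minimizing actions from $x$, we cannot walk forever. We arrive at a node $\tilde x$ with $\pi(\tilde x)=\pi(x)$ and $U(\tilde x)\le U(x)$, at which the minimizing action jumps. By (2), this jump is the required move.

Hence (3) holds. The constant has weight at most $\tau\le\epsilon$, so averaging (3) gives error $O(\epsilon)$. □

With $\rho=64h$, this error is $h^{2/3}$ up to a logarithmic factor.

## 5 Can we do better?

The grid data contain enough information for a smaller error. If $\tau\le h$ and two problems agree on the grid, then lemma 2.1 with $\epsilon=h$ shows that their value functions differ by $O(h)$. The next theorem shows that no averager comes close to this accuracy.

**Theorem 5.1 (Lower bound)** *Let $n$ be sufficiently large, and let $\tau\le n^{-1/d}\le\rho\le\infty$. Put $\tilde n=n\sqrt{\log n}$ if $d=2$, and $\tilde n=n$ if $d\ge3$. Every averager with $n$ samples and reach $\rho$ has error at least*
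$$\frac1C\max\left\{\tilde n^{-4/(5d)},\ (\tilde n\rho)^{-4/(5d-4)}\right\},$$
*even if we count only straight problems.*

The proof has three steps. We first show that an accurate averager must assign positions to its samples, as ours did, and that the same positions serve for every velocity. We then show that the derived process follows straight lines through these positions. Finally, we count the slopes that pairs of samples can support.

Throughout this section, $\epsilon$ is the larger of $n^{-1/d}$ and the error of $F$ on straight problems. So $\tau\le\epsilon$. We may assume that $\epsilon$ is below any fixed constant, since otherwise there is nothing to prove. For a straight problem, (1) gives $|U-V^*|\le\epsilon$ on $X$.

### 5.1 Test functions

**Lemma 5.1** *Every state is within $5\epsilon$ of a sample.*

PROOF: Take two actions with velocities $v$ and $-v$. The cost rates $0$ and $-\min\{1,\operatorname{dist}(\cdot,X)\}$ agree on $X$, so they give the same output. Hence the value function for the second cost satisfies $V^*\ge-2\epsilon$. Alternating the two actions from $p$ shows that $V^*(p)\le-\frac12(\min\{1,\operatorname{dist}(p,X)\}-\tau)$. □

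For a velocity $v$, define a Markov chain $x_0,x_1,\ldots$ on $X$ by
$$P_v(x,x')=\beta_{x+\tau v,\,x'}+\beta_{x+\tau v}\mathbf 1\{x'=x\}.$$
This is the derived process, with the weight of the constant returned to the current state. We will run it for $H=\lfloor1/(8\tau)\rfloor$ steps. Write $\partial_vf(x)=(f(x+\tau v)-f(x))/\tau$.

**Lemma 5.2 (Test functions)** *Let $\mathcal V$ be a set of velocities, and suppose $\|f\|_L\le B$ and $\|\partial_vf\|_L\le B$ for all $v\in\mathcal V$. Then there is a single function $\hat f:X\to\mathbb R$ with $|\hat f-f|\le CB\epsilon$ such that, for every $v\in\mathcal V$ and every starting sample,*
$$\sum_{t<H}E\big|(P_v\hat f-\hat f-\tau\partial_vf)(x_t)\big|\le CB\epsilon.$$

PROOF: By scaling, assume $B=\frac13$. Give velocity $v$ the cost rate $c_v=2f-\gamma\partial_vf$. Then $\|c_v\|_L\le1$ and $\tau c_v(x)+\gamma f(x+\tau v)=f(x)$. So every nonempty finite subset of $\mathcal V$ defines a straight problem with value function $f$. Put
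$$Q_v(x,x')=\gamma\beta_{x+\tau v,\,x'},\qquad\kappa_v(x)=\gamma\beta_{x+\tau v},\qquad r_v(x)=\kappa_v(x)k_{x+\tau v}.$$

For each finite subset of $\mathcal V$, equation (1) supplies a function $U^f$ with $|U^f-f|\le\epsilon$ and
$$D^f_v:=\tau c_v+r_v+Q_vU^f-U^f\ge0$$
for all $v$ in the subset. These are closed conditions on a compact subset of $\mathbb R^X$. So some $U^f$ satisfies them for all $v\in\mathcal V$ at once.

Let $N_v=\sum_{t\ge0}Q_v^t$. The function $N_v(\tau c_v+r_v)$ solves (1) for the problem whose only action is $v$, so it is within $\epsilon$ of $f$. Therefore
$$N_vD_v^f=N_v(\tau c_v+r_v)-U^f\le2\epsilon.$$
Repeat the construction for the zero function, and let $\hat f=U^f-U^0$. Then $|\hat f-f|\le2\epsilon$. The terms $r_v$ cancel, giving
$$\tau c_v+Q_v\hat f-\hat f=D_v^f-D_v^0,\qquad N_v|D_v^f-D_v^0|\le4\epsilon.$$

It remains to pass from $Q_v$ to $\gamma P_v=Q_v+\operatorname{diag}\kappa_v$. Comparing the one-action problems with cost rates $1$ and $0$ gives $\tau N_v1\ge\frac12-2\epsilon$. Since $N_v(2\tau+\kappa_v)=N_v(1-Q_v1)=1$, we get $N_v\kappa_v\le4\epsilon$.

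Let $\bar N_v=\sum_t(\gamma P_v)^t$. The identity $\bar N_v=N_v+N_v\operatorname{diag}(\kappa_v)\bar N_v$ now shows that $\|\bar N_vg\|_\infty\le2\|N_vg\|_\infty$ for every $g\ge0$. Finally,
$$\gamma(P_v\hat f-\hat f-\tau\partial_vf)=(D^f_v-D^0_v)+\kappa_v\hat f-2\tau(f-\hat f).$$
Applying $\bar N_v$ to the absolute value of each term on the right gives $O(\epsilon)$. Since $\gamma^t\ge\frac34$ for $t\le H$, the lemma follows. □

In particular, for such an $f$ and all $t\le H$,
$$Ef(x_t)=f(x_0)+\tau\sum_{i<t}E\,\partial_vf(x_i)+O(B\epsilon).\tag{4}$$

### 5.2 Following a line

Identify the torus with $[-\frac12,\frac12)^d$. Fix a smooth function $\chi\ge0$ that has compact support in the interior and equals 1 on $[-\frac13,\frac13]^d$. Let $G(x)=\chi(x)x$. Apply lemma 5.2 to each coordinate of $G$, with $\mathcal V$ the set of *all* velocities. We obtain positions $\hat G:X\to\mathbb R^d$ that do not depend on the velocity and satisfy $|\hat G-G|=O(\epsilon)$.

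Write vectors as $z=(z_1,z_\perp)\in\mathbb R\times\mathbb R^{d-1}$. Choose a slope $u\in\mathbb R^{d-1}$ with $|u|\le1$, and an intercept $p\in[-\frac1{16},\frac1{16}]^{d-1}$. Let $v=(1,u)/2$ and $\Pi_uz=z_\perp-z_1u$, so that $\Pi_uv=0$. Start the chain $P_v$ at a sample $x_0$ within $5\epsilon$ of $(0,p)$, and let $\mathcal F_t$ be its history. Put
$$\ell_t=x_0+t\tau v,\qquad Y_t=\hat G(x_t),\qquad Z_t=\Pi_u(Y_t-x_0).$$
So $\ell_t$ is the true path, and $Z_t$ measures the sideways error.

**Lemma 5.3** *Each of the following is $O(\epsilon)$, uniformly in $p$ and $u$:*
$$\max_{t\le H}E\operatorname{dist}(x_t,\ell_t)^2,\qquad\sum_{t<H}E|Y_{t+1}-Y_t|^2,\qquad\sum_{t<H}E\big|E[Z_{t+1}-Z_t\mid\mathcal F_t]\big|,\qquad E|Z_H|.$$

PROOF: Fix a coordinate vector $e$. Apply (4) to the real and imaginary parts of $f(x)=\exp(2\pi\mathrm i\,e\cdot x)$. Here $\partial_vf=\alpha f$ for a constant $\alpha$ with $|\alpha|\le2\pi$. So $g_t=|Ef(x_t)-f(\ell_t)|$ satisfies $g_t\le C\epsilon+2\pi\tau\sum_{i<t}g_i$, and Gronwall's inequality gives $g_t=O(\epsilon)$. Hence $E[1-\cos(2\pi e\cdot(x_t-\ell_t))]=O(\epsilon)$. Summing over the coordinates proves the first bound.

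The true path stays in $[-\frac16,\frac16]^d$. So, for each $t\le H$, the chain is outside $\Omega=[-\frac14,\frac14]^d$ with probability $O(\epsilon)$. Inside $\Omega$ we have $\partial_vG=v$. By lemma 5.2, the process $B_t=Y_t-\ell_t$ therefore satisfies
$$\sum_{t<H}E\big|E[B_{t+1}-B_t\mid\mathcal F_t]\big|=O(\epsilon).$$
Since $Z_t=\Pi_uB_t$, this proves the third bound.

The process $B_t$ is bounded, and $E|B_H|^2=O(\epsilon)$ by the first bound. Take expectations in
$$|B_{t+1}-B_t|^2=|B_{t+1}|^2-|B_t|^2-2B_t\cdot(B_{t+1}-B_t)$$
and sum over $t$. The result is $O(\epsilon)$. Since $H\tau^2\le\epsilon$, the second bound follows.

For the last bound, take $f(x)=\chi(x)|\Pi_u(x-x_0)|$ and $\mathcal V=\{v\}$. The second factor is constant in direction $v$. So $\partial_vf=(\partial_v\chi)|\Pi_u(x-x_0)|$, which has $\|\partial_vf\|_L=O(1)$ and vanishes on $\Omega$. By (4), $Ef(x_H)=O(\epsilon)$. On $\Omega$ we have $|Z_H|\le f(x_H)+O(\epsilon)$, and elsewhere $Z_H$ is bounded. □

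### 5.3 Counting slopes

The chain may choose its samples to suit the slope. To control this freedom we use the following lemma, which says that sideways steps must be especially small at samples visited with high probability. Its main part is a discrete form of Tanaka's formula, applied to the difference of two independent copies.

**Lemma 5.4 (Collisions)** *Let $y_0,\ldots,y_J$ be an adapted process on a finite set, and let $\mu_j$ be the law of $y_j$. Let $z_j$ be a vector determined by $y_j$. Write $\Delta_j=z_{j+1}-z_j$, let $\bar\Delta_j$ be its conditional mean at time $j$, and put $\eta=E|z_J|+\sum_jE|\bar\Delta_j|$. Then $E|z_j|\le\eta$ for all $j$, and for every $R>0$,*
$$\sum_jE\big[\mu_j(y_j)|\Delta_j|\big]\le2\eta,\qquad\sum_jE\big[|\Delta_j|^2\,\mathbf 1\{|z_j|,|z_{j+1}|\le R\}\big]\le2R\eta.$$

PROOF: Jensen's inequality gives $E|z_{j+1}|\ge E|z_j|-E|\bar\Delta_j|$, which proves the first claim.

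Take an independent copy of the process, marked by primes, and condition on both histories at time $j$. Jensen's inequality for the primed copy gives
$$E|z_{j+1}-z'_{j+1}|\ge E|z_{j+1}-z_j'|-|\bar\Delta'_j|.$$
If $y_j=y_j'$, the first term on the right is the conditional mean of $|\Delta_j|$, and $z_j=z_j'$. Otherwise, that term is at least $|z_j-z_j'|-|\bar\Delta_j|$. Removing the conditioning,
$$E|z_{j+1}-z'_{j+1}|\ge E|z_j-z_j'|+E\big[\mu_j(y_j)|\Delta_j|\big]-2E|\bar\Delta_j|.$$
Summing over $j$ proves the second claim.

For the third, let $g(z)=|z|^2$ for $|z|\le R$, and $g(z)=2R|z|-R^2$ otherwise. This function is convex, with $0\le g(z)\le2R|z|$ and $|\nabla g|\le2R$. The quantity $g(z_{j+1})-g(z_j)-\nabla g(z_j)\cdot\Delta_j$ is nonnegative, and equals $|\Delta_j|^2$ when both points are in the ball. Take expectations and sum. □

PROOF OF THEOREM 5.1: Let $\Lambda=K\epsilon$, where $K$ is a large constant, and let $J=\lfloor1/(64\Lambda)\rfloor$. Choose an offset $\theta\in[\Lambda,2\Lambda)$ and define *levels* $a_j=\theta+j\Lambda$ for $0\le j\le J$. They lie above $G_1(x_0)$ and below $\frac1{32}$.

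Let $\sigma_j$ be the first $t\le H$ with $G_1(x_t)\ge a_j$, or $H$ if there is none. Put $y_j=x_{\sigma_j}$ and $z_j=Z_{\sigma_j}$. Say that level $j$ is *hit* if $a_j\le G_1(y_j)\le a_j+\Lambda/2$.

*Most levels are hit.* By the first bound in lemma 5.3, all levels are reached with probability $1-O(\epsilon)$. A level that is reached but not hit is crossed by a step in which $G_1$ increases by some $g>\Lambda/2$. For large $K$, such a step has $|Y_{t+1}-Y_t|\ge g/2$. The number of levels it crosses is at most
$$g/\Lambda+1\le6g^2/\Lambda^2\le24|Y_{t+1}-Y_t|^2/\Lambda^2.$$
By the second bound in lemma 5.3, the expected number of levels not hit is at most $C(1/K+\epsilon)J$, with $C$ independent of $K$. Fix $K$ large enough that this is at most $J/10$ for small $\epsilon$.

The chain moves at most $\rho+\tau\le2\rho$ in one step. So at a level that is hit,
$$a_j\le G_1(y_j)\le a_j+r,\qquad\text{where } r=\min\{\Lambda/2,\,C\rho\}.$$

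*Most pairs are good.* By optional stopping and the last two bounds in lemma 5.3, lemma 5.4 applies with $\eta=O(\epsilon)$. Choose $j$ uniformly from $0,\ldots,J-1$. Levels $j$ and $j+1$ are both hit with probability at least $\frac45$. Since $J$ is of order $1/\epsilon$, Markov's inequality shows that, with probability at least $\frac12$, both are hit and
$$|z_j|,|z_{j+1}|\le C\epsilon,\qquad\mu_j(y_j)|\Delta_j|\le C\epsilon^2,\qquad|\Delta_j|\le C\epsilon^{3/2}.\tag{5}$$
(For the last condition, take $R$ to be the bound in the first.) Call the index $j$ *good* in this case.

*A given pair is good for few slopes.* For $a\in\mathbb R$ and $q\in\mathbb R^{d-1}$, define the window
$$W(a,q)=\{x\in X:\ a\le G_1(x)\le a+r,\ \ |G_\perp(x)-q|\le C\epsilon\}.$$
If $j$ is good and $q=p+a_ju$, then the first part of (5) gives $y_j\in W(a_j,q)$ and $y_{j+1}\in W(a_j+\Lambda,q)$.

For any $y\in W(a,q)$ and $y'\in W(a+\Lambda,q)$, the vector $D=\hat G(y')-\hat G(y)$ has $D_1\ge\epsilon$, because $K$ is large. Its slope $u_{yy'}=D_\perp/D_1$ does not depend on $u$, and $|\Pi_uD|\ge\epsilon|u-u_{yy'}|$.

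The probability that $j$ is good with $(y_j,y_{j+1})=(y,y')$ is at most $\mu_j(y)$. On this event $\Delta_j=\Pi_uD$. By (5), the probability is therefore at most $\phi(u-u_{yy'})$, where
$$\phi(t)=\min\{1,\,C\epsilon/|t|\}\,\mathbf 1\{|t|\le C\sqrt\epsilon\}.$$
The integral $I=\int_{\mathbb R^{d-1}}\phi$ is $O(\epsilon\log(1/\epsilon))$ for $d=2$, and $O(\epsilon^{d/2})$ for $d\ge3$.

*Averaging over lines.* Put
$$S(a,q,u)=\sum_{y\in W(a,q)}\ \sum_{y'\in W(a+\Lambda,q)}\phi(u-u_{yy'}).$$
A probability that is at most $S$ is also at most $\sqrt S$. So, for every $\theta$, $p$, and $u$,
$$\sum_{j<J}\sqrt{S(a_j,\,p+a_ju,\,u)}\ \ge\ J/2.$$
Integrate over $\theta$, $p$, and $u$, and substitute $a=a_j$ and $q=p+a_ju$. Since $J\Lambda$ is bounded below,
$$\frac1C\le\int_{\mathbb R}\int_{\mathbb R^{d-1}}\int_{|u|\le1}\sqrt{S(a,q,u)}\;du\,dq\,da.$$
By the Cauchy–Schwarz inequality, the inner integral is at most
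$$C\sqrt{I\,|W(a,q)|\,|W(a+\Lambda,q)|}\le C\sqrt I\,\big(|W(a,q)|+|W(a+\Lambda,q)|\big).$$
Each sample belongs to $W(a,q)$ for a set of pairs $(a,q)$ of measure $O(r\epsilon^{d-1})$. Hence $nr\epsilon^{d-1}\sqrt I\ge1/C$, which gives
$$\tilde n\,\min\{\epsilon,\rho\}\,\epsilon^{5d/4-1}\ge1/C.$$
For large $n$, this inequality fails at $\epsilon=n^{-1/d}$. So $\epsilon$ is the actual error on straight problems, and solving for $\epsilon$ gives both bounds. □

Combining the three theorems settles the planar case.

**Corollary 5.1** *Let $d=2$ and $n=h^{-2}$, where $h$ is a sufficiently small power of $\frac12$. The following hold up to constant factors and powers of $\log n$.*

1. *If $\tau<h/2$, the least error of an averager with $n$ samples is $h^{4/5}$.*
2. *If $\tau\le h^2$ and $\rho\ge64h$, the least error of an averager with $n$ samples and reach $\rho$ is $\max\{(h^2/\rho)^{2/3},\,h^{4/5}\}$.*

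*In both cases the regular grid attains the bound.*

## 6 Conclusions and further research

For planar Lipschitz problems with short steps, we have found how much of the loss from drag and scatter is unavoidable. Interpolation gives the exponent $\frac12$, the best local averager gives $\frac23$, and the best averager of any reach gives $\frac45$. Moving the samples off the grid cannot improve these optimal exponents. Our constants are large, and we have not tested the constructions experimentally.

We have not determined the exponent for $d\ge3$. It lies between $2d/(3d-1)$ and $\frac45$; in three dimensions, between $\frac34$ and $\frac45$. We also do not know whether a local averager can reach $\frac23$ without constants, or with $\tau$ comparable to $h$. Finally, the lower bound uses the linearity of averagers, so it leaves open whether the nonlinear nonexpansions also allowed by Gordon's convergence theorem can do better.

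## A Proof of the comparison lemma

We double the variables, as in [CL84]. The two processes have moves of different durations, so we let the supersolution run ahead, and keep a backlog of the actions that the subsolution has yet to perform. This device is related to sum-up rounding [SBD12], to vector balancing [BG81], and to Sandberg's first-order estimates for nonconvex differential inclusions [San09].

PROOF: Constants here may depend on $K$. Let $\psi(z)=(\epsilon^2+\operatorname{dist}(z,0)^2)^{1/2}$ on the torus. This function is bounded and 1-Lipschitz. Lifting $z$ to a shortest representative in $\mathbb R^d$ shows that there is a vector $g$ with $|g|\le1$ and
$$\psi(z+\xi)\le\psi(z)+g\cdot\xi+|\xi|^2/(2\epsilon)\qquad\text{for all }\xi.$$
So the noise in a move satisfies $E\psi(z\pm\xi)\le\psi(z)+O(\epsilon s)$.

A *backlog* is a function $\nu:A\to[0,\infty)$ with total $|\nu|\le2(d+3)\epsilon$. Write $b(p,\nu)=\sum_a\nu(a)b(p,a)$, and similarly for $c$. Given $x$, $y$, and $\nu$, put
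$$p=\pi(x),\qquad q=\pi'(y),\qquad z=p+b(p,\nu)-q,\qquad\theta=1-2|\nu|,$$
and define
$$\Psi=c(p,\nu)+\theta\big(W(y)+\psi(z)\big),\qquad\Phi=U(x)-\Psi+B\epsilon|\nu|.$$
We will choose the constant $B$ below. Let $\Phi^*$ be the supremum of $\Phi$, which is finite. Primes on $\nu$, $z$, $\Psi$, and $\Phi$ will denote values after a move.

*Case 1: $|\nu|<2(d+2)\epsilon$.* Take the action $a$ and the move from $y$ supplied by the supersolution, and add $s$ to $\nu(a)$. Then $z'=z+s(b(p,a)-b(q,a))-\xi$. Since $\operatorname{dist}(p,q)\le\psi(z)+O(\epsilon)$, we have
$$E\psi(z')\le(1+s)\psi(z)+O(\epsilon s),$$
$$c(p,\nu')\le c(p,\nu)+s\,c(q,a)+s\psi(z)+O(\epsilon s).$$
The supersolution inequality and $1-\theta=O(\epsilon)$ give
$$s\,c(q,a)+(\theta-2s)EW(y')\le\theta W(y)+O(\epsilon s).$$
Also $(\theta-2s)(1+s)+s\le\theta$. Together these show that $E\Psi'\le\Psi+O(\epsilon s)$. For a large enough $B$, it follows that
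$$\Phi\le E\Phi'-\epsilon s\le\Phi^*-\epsilon\tau.$$

*Case 2: $|\nu|\ge2(d+2)\epsilon$.* The value of $\Phi$ depends on $\nu$ only through the $d+2$ numbers $|\nu|$, $b(p,\nu)$, and $c(p,\nu)$. By Carathéodory's theorem, we may assume that $\nu$ is supported on at most $d+2$ actions. Some action $a$ then has $\nu(a)\ge2\epsilon$.

Take the move from $x$ under $a$ supplied by the subsolution, and subtract $s$ from $\nu(a)$. The position changes by $O(s)$, and the backlog has size $O(\epsilon)$. Therefore
$$z'=z+\xi+O(\epsilon s),\qquad c(\pi(x'),\nu')=c(p,\nu)-s\,c(p,a)+O(\epsilon s).$$
Since $(1-2s)(\theta+2s)=\theta+O(\epsilon s)$, we get
$$s\,c(p,a)+(1-2s)E\Psi'\le\Psi+O(\epsilon s).$$
The subsolution inequality now gives $\Phi\le(1-2s)\Phi^*+C'\epsilon s$ for a constant $C'\ge1$.

If $\Phi^*>C'\epsilon$, both cases give $\Phi\le\Phi^*-\epsilon\tau$, which contradicts the definition of $\Phi^*$. So $\Phi^*\le C'\epsilon$. Setting $\nu=0$ proves the lemma. □
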